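\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{cor}{Corollary}
\newtheorem*{rem}{Remark}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}

\title{A characterization of the solution diagrams of the multilinear Pagerank with positive data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic solutions of the multilinear Pagerank equation depend on a parameter $\alpha\in[0,1]$. For large $\alpha$ they need not be unique, and they can form curves with folds. We ask which shapes are possible. The \emph{diagram} of a problem records, against $\alpha$, the total scores that its solutions give to the groups of a partition of the states. For each degree $m\ge2$, and with no restriction on the number of states, we determine exactly which sets are diagrams of problems with strictly positive data. Five explicit conditions are necessary and sufficient, and the realization is exact on the whole interval $[0,1]$. For nonnegative data we determine the closure of the family of diagrams in the Hausdorff distance. Only two constraints survive in it: the lower bound given by the minimal solution, and the existence of a connected set of solutions joining $\alpha=0$ to $\alpha=1$.
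\end{abstract}

\section{Introduction}

Fix an integer $m\ge2$. Write $x^{\otimes m}$ for the Kronecker product of $m$ copies of $x$, and $e$ for a column of ones. In any dimension, let $\Delta_c=\{x: e^Tx=c\}$, and let $\mathcal Z_1=\{x\in\Delta_1:x\ge0\}$ be the set of \emph{stochastic} vectors. Inequalities between vectors, weak or strict, hold in every entry. A \emph{multilinear Pagerank problem}~\cite{GLY} is given by a matrix $R\in\RR^{n\times n^m}$ with stochastic columns and a stochastic vector $v\in\RR^n$. Its \emph{solutions} for $\alpha\in[0,1]$ are the $x\in\mathcal Z_1$ such that
\begin{equation}\label{mlpr}
H(x,\alpha):=\alpha Rx^{\otimes m}+(1-\alpha)v-x=0 .
\end{equation}
We call the problem \emph{positive} if $R>0$ and $v>0$. Positive problems are open and dense among all problems of a given size.

The solution is unique for $\alpha\le\frac1m$, and further criteria for uniqueness can be found in~\cite{FT}. For $\alpha>\frac1m$ all solutions lie above a substochastic \emph{minimal solution}, which is easy to compute~\cite{MeiP,NP}. Meini and Poloni~\cite{MeiP} showed by an example that the stochastic solutions can form an S-shaped curve. Bucci and Poloni~\cite{BP} proved that the curve starting from $v$ reaches $\alpha=1$ under a regularity assumption, and followed it with a predictor-corrector method; see~\cite{KLL} for a related algorithm. Accordingly, we call a problem \emph{regular} if the Jacobian of $H$ maps $\Delta_0\times\RR$ onto $\Delta_0$ at every solution.

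These results leave open what a continuation method may meet along the way, and what it may miss. To make the question precise, partition the $n$ states into $d\ge2$ nonempty groups, and let $C\in\{0,1\}^{d\times n}$ be the matrix that sums the entries in each group. The \emph{diagram} of the problem, for this partition, is
\[
\D=\{(\alpha,Cx): \alpha\in[0,1],\ x\in\mathcal Z_1,\ H(x,\alpha)=0\}.
\]
The plots of one entry against $\alpha$ in~\cite{BP,MeiP} are diagrams with $d=2$. Which sets are diagrams?

In this paper we answer this question for positive problems, for each $m$ and $d$, when $n$ and the partition are free (Theorem~\ref{thm:main}). A diagram must be compact and semialgebraic. Its initial part must be the graph of a function that is holomorphic on an explicit region, with a positive expansion in an explicit basis. Its other points must lie above a bound determined by that function. Finally, it must contain an analytic path that starts at $\alpha=0$ and leaves through $\alpha=1$. We prove that every set with these properties is a diagram. If the set consists of the path alone, the problem can be chosen regular. For nonnegative problems we obtain a description up to arbitrarily small errors (Theorem~\ref{thm:closure}).

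The closest earlier results that we know concern other models. For $m=1$ the analogous question belongs to the theory of positive realizations of rational functions~\cite{BF,Soi}. Necessary conditions on the minimal solutions of positive polynomial systems are given in~\cite{BD}, and universality theorems for sets of Nash equilibria in~\cite{Datta,VV}. Our setting has an additional difficulty. The parameter enters~\eqref{mlpr} in a fixed way, and one algebraic curve must be reproduced both in the contractive range and in the range where it folds.

We read~\eqref{mlpr} as a recursion on a random tree, as in~\cite{AB,JPS}. Our main tool is a positivity theorem for such trees, which plays the role that P\'olya's theorem has in the coin simulations of Mossel and Peres~\cite{MoP}. Its proof uses the method of pure states, for which see~\cite{BSS}. It also uses the convergence of Bernstein polynomials inside lemniscates, which goes back to Kantorovich and Bernstein~\cite[Chapter~4]{Lor}.

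Section~\ref{sec:structure} describes the minimal solution. In Section~\ref{sec:diagram} we state the results and prove that our conditions are necessary. Section~\ref{sec:tests} develops a general method to construct problems, and Section~\ref{sec:construction} applies it to prove sufficiency. Nonnegative problems are treated in Section~\ref{sec:closure}, and Section~\ref{sec:conclusions} lists what remains open.

\section{Structure of the minimal solution}\label{sec:structure}

All our trees are rooted and ordered, and each node is either a leaf or an \emph{internal} node with $m$ children. There are $N_k=\frac1{(m-1)k+1}\binom{mk}{k}$ trees with $k$ internal nodes, and each has $(m-1)k+1$ leaves. Set
\[
\zeta(\alpha)=\alpha(1-\alpha)^{m-1},\qquad \rho=\zeta(\tfrac1m),\qquad b_k(\alpha)=N_k(1-\alpha)\zeta(\alpha)^k,
\]
\[
\Lambda=\{\alpha\in\CC:|\alpha|\le\tfrac1m,\ |\zeta(\alpha)|\le\rho\}.
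\]
In the disc $|\alpha|<\frac1m$ we have $\operatorname{Re}(\alpha\zeta'/\zeta)>0$, so $|\zeta|$ increases along rays. On its boundary $|\zeta|\ge\rho$, with equality only at $\frac1m$. Hence $\Lambda$ is star-shaped about $0$, with a continuous radial function. By Stirling's formula, $N_k\rho^kk^{3/2}$ has a positive limit. The series $B(z)=\sum N_kz^k$ satisfies $B=1+zB^m$, so $B(\zeta(\alpha))=1/(1-\alpha)$ near $0$. It follows that $\sum_kb_k=1$ on $\Lambda$.

For $\frac1m<a<1$, let
\[
\Lambda_a=ma\Lambda,\qquad K_a=\Lambda_a\cup[0,1].
\]
The set $\Lambda_a$ is a neighborhood of $\Lambda$, lies in the disc $|\alpha|\le a$, and meets $[0,1]$ in $[0,a]$. Let $\mathcal A_a$ be the space of continuous functions on $K_a$ that are holomorphic in its interior and real on the real axis. Since $\CC\setminus K_a$ is connected, real polynomials are uniformly dense in $\mathcal A_a$ by Mergelyan's theorem~\cite[Theorem~20.5]{Rudin}.

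For $s\in[\frac1m,1]$, let $s^*$ be the point of $[0,\frac1m]$ with $\zeta(s^*)=\zeta(s)$. If $g$ is holomorphic near $\Lambda$, define the numbers $\pi_k(g)$ and the function $\mu_g$ by
\begin{equation}\label{pimu}
g=\sum_{k\ge0}\pi_k(g)\,b_k\quad\text{near }0,\qquad \mu_g(s)=\frac{1-s}{1-s^*}\,g(s^*).
\end{equation}
The expansion exists and is unique because $\zeta$ is a local coordinate at $0$. For $g\in\mathcal A_a$ and $\frac1m<s\le1$, set
\begin{equation}\label{theta}
\theta_s(g)=\frac{g(s)-\mu_g(s)}{1-\mu_1(s)}=g(s)+(1-s)\frac{g(s)-g(s^*)}{s-s^*}.
\end{equation}
This extends continuously to $\theta_{1/m}(g)=g(\frac1m)+(1-\frac1m)g'(\frac1m)$. We write $\Theta$ for the family of all the functionals $\pi_k$ ($k\ge0$) and $\theta_s$ ($\frac1m\le s\le1$). They take the value $1$ on the constant $1$, and act entrywise on vectors.

\begin{lemma}\label{lem:bound}
There is a constant $M_a$ such that the following hold for each $g\in\mathcal A_a$.
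\begin{enumerate}
\item $|\theta(g)|\le M_a\max_{K_a}|g|$ for all $\theta\in\Theta$.
\item The series $\sum\pi_k(g)b_k$ converges uniformly to $g$ on $\Lambda$, and to $\mu_g$ on $[\frac1m,1]$.
\item $\theta_{1/m}(g)\ge\inf_k\pi_k(g)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\hat g=g/(1-\alpha)$, so that $\hat g=\sum N_k\pi_k(g)\zeta^k$ near $0$.
\begin{enumerate}
\item For $\theta_s$, use~\eqref{theta} and Cauchy's estimate for $g'$ near $\frac1m$. We have $\pi_0(g)=g(0)$, and for $k\ge1$ Lagrange inversion gives
\[
N_k\pi_k(g)=\frac1{2\pi ik}\oint\hat g'(\alpha)\,\zeta(\alpha)^{-k}\,d\alpha .
\]
Integrate over the boundary of $\Lambda_{a'}\cap\{|\alpha|\le\frac1m\}$, where $\frac1m<a'<a$. On this contour $|\zeta|\ge\rho(1+c|\alpha-\frac1m|^2)$ for some $c>0$. So the right-hand side is $O(\rho^{-k}k^{-3/2}\max|g|)$, as required.
\item The series converges uniformly on both sets by the first point. Its sum is $g$ on $\Lambda$ by the identity theorem, and $b_k(s)=\frac{1-s}{1-s^*}b_k(s^*)$.
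\item For $0<\alpha<\frac1m$, the number $g+(1-\alpha)g'=\hat g'/\hat1'$ is the average of the $\pi_k(g)$ with weights proportional to $kN_k\zeta^{k-1}$. Let $\alpha\to\frac1m$.\qedhere
\end{enumerate}
\end{proof}

The next lemma writes the minimal solution of~\cite{BP,MeiP} as a sum over trees.

\begin{lemma}\label{lem:minimal}
For every problem there are stochastic vectors $p_k$ such that $\underline x(\alpha)=\sum b_k(\alpha)p_k$ satisfies $H(\underline x,\alpha)=0$ on $\Lambda\cup[0,1]$, and every solution satisfies $x\ge\underline x(\alpha)$. Here $p_0=v$, and the other $p_k$ are convex combinations of columns of $R$.
\end{lemma}
\begin{proof}
For a finite tree $T$, let $p_T=v$ if $T$ is a single leaf, and let $p_T=R(p_{T_1}\otimes\dots\otimes p_{T_m})$ if the subtrees of its root are $T_1,\dots,T_m$. Let $p_k$ be the average of $p_T$ over the trees with $k$ internal nodes. Then $\underline x$ is the sum of all $p_T$, weighted by a factor $\alpha$ per internal node and $1-\alpha$ per leaf. It converges absolutely, and splitting at the root gives the equation. The sum over trees of height less than $j$ is the $j$th iterate of $x\mapsto\alpha Rx^{\otimes m}+(1-\alpha)v$ started at $0$. By induction, it lies below every solution.
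\end{proof}

\section{The diagram of solutions}\label{sec:diagram}

We can now state our results. In both, $m\ge2$ and $d\ge2$ are fixed, and $\D$ is a subset of $[0,1]\times\mathcal Z_1\subset\RR\times\RR^d$.

\begin{thm}\label{thm:main}
The set $\D$ is the diagram of a positive problem if and only if the following conditions hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\D$ is compact and semialgebraic.
\item For some $a\in(\frac1m,1)$, the part of $\D$ with $\alpha\le a$ is the graph over $[0,a]$ of a function $f$ that is holomorphic near $\Lambda\cup[0,a]$.
\item The entries of the vectors $\pi_k(f)$, $k\ge0$, have a positive lower bound.
\item Each $(\alpha,u)\in\D$ with $\alpha>\frac1m$ satisfies $u>\mu_f(\alpha)$.
\item For some $\varepsilon>0$ there is a real analytic path $\gamma:[0,1+\varepsilon]\to\RR\times\RR^d$ with $\gamma([0,1])\subset\D$, whose first coordinate is $0$ at $t=0$ and exceeds $1$ for $t>1$.
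\end{enumerate}
If in addition $\D=\gamma([0,1])$, the problem can be chosen regular. If $f(0)$ has rational entries, one can also require $v=\frac1ne$.
\end{thm}

\begin{thm}\label{thm:closure}
For a nonempty compact set $\D$, the following are equivalent.
\begin{enumerate}
\item $\D$ is a Hausdorff limit of diagrams of problems with nonnegative data.
\item $\D$ is a Hausdorff limit of diagrams of positive problems.
\item $\D$ has a connected subset that meets both $\alpha=0$ and $\alpha=1$, and there are stochastic vectors $p_k\in\RR^d$ such that $u\ge\sum_kb_k(\alpha)p_k$ for all $(\alpha,u)\in\D$.
\end{enumerate}
\end{thm}

\begin{rem}
As an example, take $f=(\frac12+c\zeta,\frac12-c\zeta)^T$. We have $\pi_0(\zeta)=0$, $\pi_1(\zeta)=1$, $\pi_k(\zeta)=N_{k-1}/N_k\le1$ and $\theta_s(\zeta)=\zeta(s)$. So the graph of $f$ over $[0,1]$ is the diagram of a positive problem exactly when $|c|<\frac12$, although $f$ is positive whenever $|c|<1/(2\rho)$.

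In the other direction, one may add to the diagram of a positive problem \emph{any} compact semialgebraic subset of $[0,1]\times\mathcal Z_1$ on which $\alpha>\frac1m$ and $u>\mu_f(\alpha)$. The result is again a diagram.
\end{rem}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
Condition (a) follows from the Tarski--Seidenberg theorem.

For (b), write $R=\tau R'+\frac{1-\tau}{n}e(e^T)^{\otimes m}$, where $0<\tau<1$ and $R'$ has stochastic columns. On the complex hyperplane $e^Tx=1$, the derivative of $x\mapsto\alpha Rx^{\otimes m}$ has $1$-norm at most $\tau m|\alpha|\norm{x}_1^{m-1}$. Consider the open set of pairs $(x,\alpha)$ where this number is less than $1$. Its slices are convex, so it contains at most one zero of $H$ for each $\alpha$. By the implicit function theorem, this zero is a holomorphic function on an open set of parameters.

For $\alpha\in\Lambda$ we have $e^T\underline x=1$ and $\norm{\underline x}_1\le|1-\alpha|B(\rho)$, so that
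\[
m|\alpha|\norm{\underline x}_1^{m-1}\le m\rho B(\rho)^{m-1}=1 .
\]
Thus our open set contains $(\underline x(\alpha),\alpha)$ for $\alpha\in\Lambda$. It also contains all solutions with $\alpha<1/(\tau m)$, and solutions exist by Brouwer's theorem. This proves (b), with $\pi_k(f)=Cp_k$. Condition (c) follows from Lemma~\ref{lem:minimal}.

For $\alpha>\frac1m$ we have $C\underline x=\mu_f$ and $e^T\underline x=\mu_1<1$. So every solution satisfies $x\ge\underline x$ and $x\ne\underline x$. Hence $x-\underline x=\alpha R(x^{\otimes m}-\underline x^{\otimes m})>0$, which gives (d).

For (e), choose $b>1$ such that $\alpha R+(1-\alpha)v(e^T)^{\otimes m}>0$ for $0\le\alpha\le b$. In this range, stochastic zeros of $H$ are strictly positive. The germ $x(\alpha)$ at $0$ is algebraic. On its compact Riemann surface, $\alpha$ and $x$ are meromorphic, $H=0$ and $e^Tx=1$ hold identically, and the map $(\alpha,x)$ is injective outside a finite set. The real points of the surface form disjoint analytic circles.

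Follow the circle through the germ, starting in the direction of increasing $\alpha$, as long as $0<\alpha<b$ and $x$ is finite and positive. We stop before completing the circle, since $\alpha<0$ on the other side of the starting point. At the stopping point $x$ is stochastic, hence positive, so $\alpha\in\{0,b\}$. If $\alpha=0$, uniqueness for small $\alpha$ gives two disjoint arcs with the same image, which is impossible. Hence $\alpha=b$. Take $\gamma=(\alpha,Cx)$, with time scaled so that $\inf\{t:\alpha(t)>1\}=1$. By analyticity, $\alpha>1$ on an interval $(1,1+\varepsilon]$.
\end{proof}

\section{Tests on random trees}\label{sec:tests}

Let $\Q=[0,1]\times[-1,1]^r$. For $(\alpha,y)\in\Q$, consider the random tree in which each node is internal with probability $\alpha$. Each node other than the root also carries $r$ signs $\sigma_i\in\{\pm1\}$, with means $y_i$. All these choices are independent.

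We define \emph{monomials} recursively. The constant $1$ and the indicator that the root is a leaf are monomials. So is
\[
\mathbf 1_{\{\text{the root is internal}\}}\;\phi_1\cdots\phi_m ,
\]
where each $\phi_j$ is \emph{either} one sign of the $j$th child \emph{or} a monomial evaluated on the $j$th subtree. A \emph{test} is a finite linear combination of monomials. Its expectation $\E\phi$ is a polynomial in $(\alpha,y)$.

\subsection{From tests to problems}

\begin{lemma}\label{lem:compile}
Let $\phi$ be a vector of $r$ tests with values in $(-1,1)$, and let $\psi$ be a vector of $d$ tests with $\psi>0$ and $e^T\psi=1$. Put $\Phi=\E\phi$ and $G=\E\psi$. Then
\[
\{(\alpha,G(\alpha,y)):(\alpha,y)\in\Q,\ y=\Phi(\alpha,y)\}
\]
is the diagram of a positive problem. The problem can be chosen regular if the Jacobian of $y-\Phi$ with respect to $(\alpha,y)$ has rank $r$ at all its zeros in $\Q$.
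\end{lemma}
\begin{proof}
Let $\Sigma=\{\pm1\}^r$, let $\Omega_0$ be a point, and let $\Omega_k=\{*\}\cup(\Sigma\times\Omega_{k-1})^m$. This is the set of signed trees truncated at depth $k$, with $*$ standing for a leaf. Let $T_k$ be the span of the monomials of depth at most $k$, viewed as functions on $\Omega_k$. Choose $L\ge1$ so that $T_L$ contains the given tests. For $0\le k<L$, consider the matrices $S_k=(1-\kappa_k)I+\kappa_kee^T/|\Omega_k|$, with $0<\kappa_k<1$.

The states of our problem are the tuples
\[
(o,\sigma,\xi_0,\dots,\xi_{L-1})\in\{1,\dots,d\}\times\Sigma\times\Omega_0\times\dots\times\Omega_{L-1},
\]
grouped according to $o$. Given $m$ states, distinguished by a superscript $j$, define signed measures of mass $1$ on $\Omega_k$ by
\[
\nu_k=\bigotimes_{j=1}^m\bigl(\delta_{\sigma^j}\otimes S_{k-1}^{-1}\delta_{\xi^j_{k-1}}\bigr),\qquad1\le k\le L .
\]
The corresponding column of $R$ is the product distribution in which $o$ has law $\int\psi\,d\nu_L$, each $\sigma_i$ has mean $\int\phi_i\,d\nu_L$, and $\xi_k$ has law $S_k\nu_k$ for $1\le k<L$. Define $v$ in the same way, with $\nu_k=\delta_*$. As $\kappa_{k-1}\to0$, each $\nu_k$ tends to a point mass. Hence the problem is positive if $\kappa_{L-1},\kappa_{L-2},\dots$ are chosen small enough, in this order.

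For $x\in\Delta_1$, let $y$ be the mean of $\sigma$, let $x_k$ be the marginal of $\xi_k$, and let $z_k$ be the functional on $T_k$ given by integration against $S_k^{-1}x_k$. Write $\Pi x=(Cx,y,z_1,\dots,z_{L-1})$. In forming $x^+=\alpha Rx^{\otimes m}+(1-\alpha)v$, the measures $\nu_k$ are averaged to $(1-\alpha)\delta_*+\alpha\lambda^{\otimes m}$. Here $\lambda$ is a signed measure on $\Sigma\times\Omega_{k-1}$, whose marginals are the law of $\sigma$ and $S_{k-1}^{-1}x_{k-1}$. Each factor of a monomial involves only one of these marginals. So the averaged measure acts on $T_k$ as a functional $\Psi_k(\alpha,y,z_{k-1})$, polynomial in its arguments, and
\begin{equation}\label{reduced}
\begin{gathered}
z_k^+=\Psi_k(\alpha,y,z_{k-1})\quad(1\le k<L),\\
y^+=\Psi_L(\alpha,y,z_{L-1})\phi,\qquad Cx^+=\Psi_L(\alpha,y,z_{L-1})\psi .
\end{gathered}
\end{equation}
Moreover $\Psi_k(\alpha,y,\E|_{T_{k-1}})=\E|_{T_k}$. By induction on $k$, the fixed points of~\eqref{reduced} are described by $z_k=\E|_{T_k}$, $y=\Phi(\alpha,y)$ and $Cx=G(\alpha,y)$.

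Every solution gives such a fixed point, with $(\alpha,y)\in\Q$. Conversely, the stochastic vectors that $\Pi$ maps to such a fixed point form a compact convex set, which is invariant under $x\mapsto x^+$. It is nonempty, since it contains a product distribution. By Brouwer's theorem it contains a solution. This identifies the diagram.

Finally, add a small $w\in\Delta_0\cap\ker\Pi$ to $v$ and to every column of $R$. This replaces $H$ by $H+w$ on $\Delta_1$, and leaves~\eqref{reduced} and the diagram unchanged. The map $\Pi$ sends $\Delta_1$ onto the affine space of the variables of~\eqref{reduced}, normalized by $e^TCx=z_k(1)=1$. Under the rank assumption, eliminating the $z_k$ and $Cx$ from~\eqref{reduced} shows that $\Pi H$ is a submersion onto $\Pi\Delta_0$ at the solutions. Hence $(x,\alpha,w)\mapsto H+w$ is a submersion onto $\Delta_0$ there. By the parametric form of Sard's theorem, almost every small $w$ gives a regular problem.
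\end{proof}

\subsection{Tests without signs}

We now ask which polynomials are expectations of tests with values in a given range. For $k\ge0$ and $0\le h\le(m-1)k+1$, set $q(k,h)=\alpha^k(1-\alpha)^{(m-1)k+1-h}$. Then
\begin{equation}\label{split}
q(k,h)=q(k+1,h+m-1)+q(k,h-1)\qquad(h\ge1).
\end{equation}
Open the nodes of the random tree in depth-first order, stopping after $L$ nodes or when none is left. We say that the resulting \emph{history} has type $k$ if $k$ of the opened nodes are internal. Its indicator is a monomial, and its probability is
\[
q_{L,k}=\begin{cases}q(k,0)&\text{if }mk<L,\\ q(k,mk+1-L)=\alpha^k(1-\alpha)^{L-k}&\text{if }mk\ge L.\end{cases}
\]
In the second case, $mk+1-L$ children of opened nodes remain unopened.

The $q_{L,k}$, $0\le k\le L$, have distinct orders at $0$, so they form a basis of the polynomials of degree at most $L$. Write $g=\sum_kg_{L,k}q_{L,k}$. The coefficients of the constant $1$ are the numbers $W_{L,k}\ge1$ of histories of type $k$. Comparison with~\eqref{pimu} gives
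\begin{equation}\label{dead}
g_{L,k}=N_k\pi_k(g)\qquad\text{if }mk<L .
\end{equation}

\begin{lemma}\label{lem:polya}
Let $g\in\RR[\alpha]$.
\begin{enumerate}
\item If $\theta(g)>0$ for all $\theta\in\Theta$, then for large $L$ all the $g_{L,k}$ are positive.
\item If $M>\sup_\Theta|\theta(g)|$, then $g=\E\phi$ for a test with $|\phi|<M$.
\item If $a>\frac1m$, then $g_{L,k}/\binom Lk-(g-\mu_g)(k/L)\to0$ as $L\to\infty$, uniformly for $aL\le k\le L$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item Let $\mathcal K$ be the convex cone generated by the $q(k,h)$. By~\eqref{split}, each element of $\mathcal K$ has nonnegative coefficients for all large $L$. Since $W_{L,k}\ge1$, for each polynomial $p$ there is a constant $M$ with $M\pm p\in\mathcal K$. Hence the set $\mathcal P$ of linear functionals $\ell$ with $\ell\ge0$ on $\mathcal K$ and $\ell(1)=1$ is convex, and compact for pointwise convergence.

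Suppose that for infinitely many $L$ there is $k$ with $g_{L,k}\le0$. A subsequence of the functionals $p\mapsto p_{L,k}/W_{L,k}$ converges to an $\ell\in\mathcal P$ with $\ell(g)\le0$. By the Krein--Milman theorem, some extreme point of $\mathcal P$ has the same property. So it suffices to show that every extreme point $\ell$ belongs to $\Theta$. By extremality, any functional that lies between $0$ and $\ell$ on $\mathcal K$ is a multiple of $\ell$.

By~\eqref{dead}, we have $0\le\ell(b_j)\pi_j\le\ell$ on $\mathcal K$. If some $\ell(b_j)$ is positive, then $\ell=\pi_j$. Assume from now on that $\ell(q(k,0))=0$ for all $k$. We have $\zeta q(k,h)=q(k+1,h)$, and repeated use of~\eqref{split} gives $q(k,h)-q(k+1,h)\in\mathcal K$ for $h\ge1$. Thus $p\mapsto\ell(\zeta p)$ lies between $0$ and $\ell$, and equals $\lambda\ell$ for some $\lambda\ge0$.

If $\lambda=0$, the $(m-1)$th differences of the sequence $\ell(\alpha^k)$, $k\ge1$, vanish. This sequence lies in $[0,1]$, so it is constant. Since $\ell(1-\alpha)=0$, we get $\ell(p)=p(1)=\theta_1(p)$.

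If $\lambda>0$, the numbers $U(h)=\lambda^{-k}\ell(q(k,h))\ge0$ do not depend on $k$, and
\[
U(0)=0,\qquad U(1)=1,\qquad U(h)=\lambda U(h+m-1)+U(h-1)\quad(h\ge1).
\]
So $U(h)$ is a combination, with coefficients polynomial in $h$, of $h$th powers of roots of $\lambda w^m-w+1$. By Pringsheim's theorem, among the roots that occur, one of those of largest modulus is positive. In particular there is a positive root. This forces $\lambda=\zeta(s)$ for some $s\in[\frac1m,1)$, and the positive roots are $w_-=1/(1-s^*)$ and $w_+=1/(1-s)$.

Every root $w\ne w_-$ satisfies $\lambda\sum_{i=0}^{m-1}w^iw_-^{m-1-i}=1$. So does $w_+$, also when it is a double root. By the triangle inequality, all roots other than $w_\pm$ have modulus larger than $w_+$, and therefore they do not occur. Hence
\[
\ell(q(k,h))=\lambda^k\,\frac{w_+^h-w_-^h}{w_+-w_-}=\theta_s(q(k,h)),
\]
where the quotient is read as $hw_+^{h-1}$ if $s=\frac1m$. Thus $\ell=\theta_s$.

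\item Apply the first point to $M\pm g$, and let $\phi=g_{L,k}/W_{L,k}$ on the histories of type $k$.

\item Let $\beta_{L,k}(p)$ be the coefficient of $\binom Lk\alpha^k(1-\alpha)^{L-k}$ when $p$ is written in the Bernstein basis of degree $L$. By~\eqref{dead}, for $mk\ge L$,
\[
g_{L,k}\Big/\binom Lk=\beta_{L,k}(g)-\sum_{mj<L}\pi_j(g)\,\beta_{L,k}(b_j).
\]
The number $\beta_{L,k}(\alpha^i(1-\alpha)^l)$ is the probability that a random arrangement of $k$ ones and $L-k$ zeros begins with a given word having $i$ ones and $l$ zeros. So $\beta_{L,k}(p)-p(k/L)\to0$ uniformly in $k$, for each fixed $p$. Also, $\beta_{L,k}(b_j)$ is at most the probability of finding exactly $j$ ones in the first $mj+1$ places. For $k\ge aL$ this is at most $\exp(-2mj(a-\frac1m)^2)$, by Hoeffding's inequality for sampling without replacement~\cite{Hoe}. We conclude by dominated convergence and Lemma~\ref{lem:bound}.\qedhere
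\end{enumerate}
\end{proof}

\subsection{Tests with signs}

Fix $a\in(\frac1m,1)$. For a finite sum $F=\sum_\beta g_\beta(\alpha)(\alpha y)^\beta$ over multi-indices $\beta$, with $g_\beta$ holomorphic near $\Lambda_a$, set
\[
\norm F=\sum_\beta\max_{\Lambda_a}|g_\beta| .
\]
We set $\norm F=\infty$ if $F$ does not have this form, and for vectors we take the largest norm of an entry. This norm is submultiplicative, and it bounds $|F|$ on the part of $\Q$ where $\alpha\le a$.

\begin{thm}\label{thm:criterion}
Let $f$ be a map to $\CC^d$, holomorphic near $\Lambda_a$ and real on the real axis. Assume that $e^Tf=1$, that \textup{(c)} holds, and that $f>\mu_f$ on $(\frac1m,a]$. For each $c>0$ there is $\delta>0$, independent of $r$, with the following property. If $G(\alpha,y)$ is a real polynomial map with
\[
e^TG=1,\qquad\norm{G-f}<\delta,\qquad G\ge\mu_f+ce\ \text{ on }\Q\cap\{\alpha\ge a\},
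\]
then $G=\E\psi$ for a vector of tests with $\psi>0$ and $e^T\psi=1$.
\end{thm}
\begin{proof}
Fix $a'\in(\frac1m,a)$. For $\alpha\in\Lambda$ and $a'\le s\le1$,
\[
|\alpha|^s|1-\alpha|^{1-s}=|\zeta|^{\frac{1-s}{m-1}}|\alpha|^{\frac{ms-1}{m-1}}\le(\tfrac1m)^s(1-\tfrac1m)^{1-s}<s^s(1-s)^{1-s}.
\]
By compactness, there are $a''\in(\frac1m,a')$ and $t<1$ such that the ratio of the two outer terms is at most $t$ for $\alpha\in\Lambda_{a''}$. Taking $s=k/L$, we obtain
\begin{equation}\label{decay}
\binom Lk|\alpha|^k|1-\alpha|^{L-k}\le t^L\qquad(\alpha\in\Lambda_{a''},\ k\ge a'L).
\end{equation}

Extend $f|_{\Lambda_a}$ to $K_a$ by requiring $\theta_s(f)=\theta_a(f)$ for $s\ge a$. By Lemma~\ref{lem:bound}(3) and continuity in $s$, after decreasing $c$ we may assume that $\theta(f)\ge2ce$ for all $\theta\in\Theta$, and that $f\ge\mu_f+2ce$ on $[a',a]$. Let $M=M_{a''}$, and choose $\delta>0$ with $(3+6M)\delta<c$.

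Take a real polynomial map $g(\alpha)$ with $e^Tg=1$, within $\delta$ of $f$ on $K_a$. Then $\theta(g)>ce$ for all $\theta\in\Theta$, and $|\mu_g-\mu_f|\le\delta e$. Let $\tau:K_{a''}\to[0,1]$ be continuous, equal to $1$ on $\Lambda_{a''}\cup[0,a']$ and to $0$ on $[a,1]$. Set
\[
\chi=(1-\tau)(G-g),\qquad\chi_L(\alpha,y)=\sum_k\binom Lk\alpha^k(1-\alpha)^{L-k}\chi(k/L,y).
\]
Our choices ensure that
\begin{equation}\label{margin}
g+\chi=\tau g+(1-\tau)G\ge\mu_f+ce\qquad\text{on }\Q\cap\{\alpha\ge a'\}.
\end{equation}
We represent $g+\chi_L$ and $G-g-\chi_L$ separately.

\emph{The main term.} Consider independent signs $\sigma_{ij}$ with means $y_i$, for $i\le r$ and $j\le J$, and let $\bar\sigma_i$ be their average over $j$. The function $\chi(s,y)$ is a polynomial in $y$, with coefficients continuous in $s$. Replace each power $y_i^p$ by the average of all products of $p$ distinct signs $\sigma_{ij}$, and call the result $\tilde\chi(s,\sigma)$. Its expectation is $\chi(s,y)$. For a large $J$, which we now fix, it is within $\delta$ of $\chi(s,\bar\sigma)$ for all $s$ and $\sigma$.

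On the histories of type $k$, put
\[
\psi_0=\frac{g_{L,k}+\binom Lk\tilde\chi(k/L,\sigma)}{W_{L,k}} .
\]
The signs are needed only when $k>a'L$. In that case, for large $L$, we can read them from $rJ$ distinct unopened nodes. So $\psi_0$ is a vector of tests, with $e^T\psi_0=1$ and $\E\psi_0=g+\chi_L$. Let $L$ be large. If $k\le a'L$, then $\psi_0>ce$ by Lemma~\ref{lem:polya}(1). If $k>a'L$, then Lemma~\ref{lem:polya}(3) and~\eqref{margin} bound the numerator from below by $\binom Lk(c-3\delta)e$, while $W_{L,k}\le\binom Lk$. Hence $\psi_0\ge(c-3\delta)e$ in all cases.

\emph{The remainder.} Write $G-g=\sum g_\beta(\alpha y)^\beta$. Since $\chi_L$ is divisible by $\alpha^{\lceil a'L\rceil}$, for large $L$ we have
\[
G-g-\chi_L=\sum_\beta h_{\beta,L}(\alpha)(\alpha y)^\beta,
\]
with polynomials $h_{\beta,L}$ and the same finite set of $\beta$. These converge to $\tau g_\beta$ uniformly on $K_{a''}$. Indeed, we use Bernstein's theorem on $[0,1]$, the bound~\eqref{decay} on $\Lambda_{a''}$, and the maximum principle to divide by $\alpha^{|\beta|}$ near $0$. As $\norm{G-g}<2\delta$, each entry satisfies $\sum_\beta\max_{K_{a''}}|h_{\beta,L}|<3\delta$ for large $L$.

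Represent each $h_{\beta,L}$ by Lemmas~\ref{lem:bound}(1) and~\ref{lem:polya}(2). We can multiply the expectation of a test by $\alpha y_i$ without increasing its maximum modulus: require the root to be internal, and multiply the $i$th sign of the first child by the test evaluated on the second subtree. So the remainder is $\E\psi_1$, with $|\psi_1|\le3M\delta e$. Subtracting the average of the entries of $\psi_1$ does not change its expectation, and gives $e^T\psi_1=0$ and $|\psi_1|\le6M\delta e$. Then $\psi=\psi_0+\psi_1$ has the required properties.
\end{proof}

\begin{cor}\label{cor:small}
There is $\varepsilon_0\in(0,1)$, depending only on $m$ and $a$, such that each real polynomial $\Phi$ with $\norm\Phi<\varepsilon_0$ and $\max_\Q|\Phi|<\varepsilon_0$ is the expectation of a test with values in $(-1,1)$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:criterion} to $f=(\frac12,\frac12)^T$ and $G=\frac12(1+\Phi,1-\Phi)^T$, using $\max_{[a,1]}\mu_1<1$. Take the difference of the two entries of $\psi$.
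\end{proof}

\section{Tests for a prescribed diagram}\label{sec:construction}

In this section we prove sufficiency in Theorem~\ref{thm:main}. Let $\D$ satisfy (a)--(e). Choose $\frac1m<a<a_1<a_2<1$ so that $f$ is holomorphic near $\Lambda_{a_2}$ and $\D$ is its graph over $[0,a_2]$. We use the norm associated with $a$, and set $\varepsilon=\varepsilon_0/5$. Our goal is to find polynomial maps $\Phi$ and $G$ that satisfy the hypotheses of Corollary~\ref{cor:small} and Theorem~\ref{thm:criterion}, and that produce exactly $\D$ in Lemma~\ref{lem:compile}.

\subsection{Choice of coordinates}

By (a), the germ $f$ is algebraic. Let $\mathcal C$ be the compact Riemann surface of the field $\CC(\alpha,f_1,\dots,f_d)$, with its complex conjugation. The map $(\alpha,f)$ is injective on $\mathcal C$ outside a finite set. The given branch defines a holomorphic section $\iota$ of $\alpha$ near $\Lambda_{a_2}$. Its image is open and closed in the part of $\mathcal C$ lying over its domain.

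By analytic continuation, $\gamma$ satisfies all the polynomial relations between $\alpha$ and $f$. Being nonconstant, it lifts to an analytic path $\tilde\gamma$ in the real part of $\mathcal C$. Put $\Gamma=\tilde\gamma([0,1])$. By (b), generic injectivity and continuity, the part of $\Gamma$ over $[0,a_2)$ is $\iota([0,a_2))$.

The connected set $\Gamma$ lies on a real circle, and $0\le\alpha\le1$ on it. So it is an arc with endpoints $\iota(0)$ and $\tilde\gamma(1)$. Just beyond these points we have $\alpha<0$ and $\alpha>1$, respectively. It follows that
\[
\mathcal C_0=\iota(\Lambda_a)\cup\Gamma,\qquad
\mathcal C_1=\bigl(\alpha^{-1}(\Lambda_a)\cup\{p\text{ real}:0\le\alpha(p)\le1\}\bigr)\setminus\mathcal C_0
\]
are disjoint compact sets.

We use Runge's theorem in the following form~\cite{Roy}: a function holomorphic near a proper compact subset of a compact Riemann surface is a uniform limit, on that subset, of meromorphic functions with no poles on it. Approximate the function equal to $0$ near $\mathcal C_0$ and to $2$ near $\mathcal C_1$, symmetrize under conjugation, and subtract the value at $\iota(0)$. This gives a real meromorphic function $\omega$ with
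\[
\omega(\iota(0))=0,\qquad|\omega|\le\tfrac12\ \text{ on }\mathcal C_0,\qquad\tfrac32\le|\omega|<\infty\ \text{ on }\mathcal C_1 .
\]
Remove from $\mathcal C$ the poles of $\alpha$, $f$ and $\omega/\alpha$. What remains is a smooth affine curve $X\supset\mathcal C_0$, defined over $\RR$.

We also prepare the set $\D'=\D\cap\{\alpha\ge a_2\}$. A closed semialgebraic set is a finite union of sets $\{p_1\ge0,\dots,p_l\ge0\}$ with polynomials $p_i$~\cite[Theorem~2.7.2]{BCR}, and we may use the same $l$ for all of them. Replace each inequality by $p_i=w_i^2$ and take the union. We obtain a polynomial $Q_0(\alpha,u,w)$ whose real zero set is compact and projects onto $\D'$.

Now embed $X$ in $\CC^{1+r}$ by $\alpha$ and the real regular functions $y=(y_1,y_2,y_3,y',y'')$, chosen as follows.
\begin{itemize}
\item $y_1$ has positive derivative along $\Gamma$, oriented from $\iota(0)$. To find it, take any affine embedding of $X$, and approximate in $C^1$ by a polynomial a smooth extension of a coordinate on $\Gamma$.
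\item $y_2=\omega^N/\alpha^2$ with $N\ge2$, and $y_3=0$.
\item $y'=\kappa(f_1,\dots,f_{d-1})$, and $y''$ is $\kappa$ times a list of generators of the coordinate ring. Padding with zeros, we give $y''$ and $w$ the same length.
\end{itemize}
Scale $y_1$ down, and take $\kappa>0$ small and $N$ large. Then all $|y_i|<\varepsilon$ on $\mathcal C_0$, and $\kappa|u_i|,\kappa|w_i|<\varepsilon$ on the real zero set of $Q_0$. Since $|y_2|>1$ on $\mathcal C_1\cap X$, we have
\[
X\cap\Q=\Gamma .
\]
We write $\eta(\alpha)=y(\iota(\alpha))$. The affine map $G_0(y)=(y'/\kappa,\,1-e^Ty'/\kappa)$ equals $f$ on $X$.

Finally, for $\alpha$ near $\Lambda_a$, set
\[
E(\alpha,y)=\prod_p\bigl(1-\alpha^2y_2\,\omega(p)^{-N}\bigr),
\]
where $p$ runs with multiplicity over the points of $\mathcal C$ above $\alpha$, other than $\iota(\alpha)$. The coefficients of $E$ are symmetric functions of these points, so they are holomorphic in $\alpha$, and real for real $\alpha$. The function $E$ vanishes on all sheets of $X$ other than $\iota$. For large $N$ we have $E=1-\alpha E_1$ with $\norm{E_1}\le\frac12$. We fix such an $N$.

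\subsection{Approximation step}

Let $\operatorname{dist}$ denote the distance from the real part $X_\RR$ of $X$.

\begin{lemma}\label{lem:approx}
Let $P(\alpha,y)$ be a real polynomial, and put $g(\alpha)=P(\alpha,\eta(\alpha))$. Let $F$ be a smooth real function near $\Q$. Assume that $F=P$ on a neighborhood of $\Gamma$ in $X_\RR$, and that $F(\alpha,y)=g(\alpha)$ for $\alpha\le a_1$. Then for each $\delta>0$ there is a real polynomial $\tilde P$ with
\[
\norm{\tilde P-g}<\delta,\qquad|\tilde P-F|\le\delta\operatorname{dist}\ \text{ on }\Q .
\]
\end{lemma}
\begin{proof}
Let $\mathcal I\subset\RR[\alpha,y]$ be the ideal of $X$. Its elements are $O(\operatorname{dist})$ on $\Q$. Near each point of $\Gamma$, the curve is cut out by $r$ elements of $\mathcal I$ with independent gradients. At any other point of $\Q$, some element of $\mathcal I$ is nonzero. By Hadamard's lemma and a partition of unity, $F-P$ is a finite combination of elements of $\mathcal I$ with continuous coefficients on $\Q$. Approximating these coefficients by polynomials, we get $H_2\in\mathcal I$ with $|P+H_2-F|\le\frac\delta2\operatorname{dist}$ on $\Q$.

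Near $\Lambda_a$, set $H_1=((1-E)^j-1)(P-g)$. It is a multiple of $E\,(P-g)$, so it vanishes on all sheets of $X$. Moreover $P+H_1-g=(\alpha E_1)^j(P-g)$. Choose $a'\in(a,a_1)$ so close to $a$ that $E_1$ is defined and $|\alpha E_1|\le\frac34$ on $\Q\cap\{\alpha\le a'\}$. On this set $P-g=P-F=O(\operatorname{dist})$. Hence, for large $j$,
\[
\norm{P+H_1-g}<\tfrac\delta2,\qquad|P+H_1-F|\le\tfrac\delta2\operatorname{dist}\ \text{ on }\Q\cap\{\alpha\le a'\}.
\]

We claim that $H_1$ is a combination of elements of $\mathcal I$ with coefficients holomorphic in $\alpha$. Let $\mathcal M$ be the free $\RR[\alpha]$-module of polynomials whose degree in $y$ is at most that of $H_1$. The quotient $\mathcal M/(\mathcal M\cap\mathcal I)$ is finitely generated and torsion-free, hence free. So $\mathcal M$ has a basis made of elements $P_i\in\mathcal I$ and of elements $B_l$ that are linearly independent over $\CC(\alpha)$ as functions on $X$. Write $H_1=\sum h_i(\alpha)P_i+\sum k_l(\alpha)B_l$. For all but finitely many $\alpha$, the vectors of values of the $B_l$ on the fiber above $\alpha$ are independent, since the field extension is separable. As $H_1$ vanishes on the fiber, all $k_l$ are zero. This proves the claim.

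Let $\tau:K_a\to[0,1]$ be continuous, equal to $1$ on $\Lambda_a$ and to $0$ on $[a',1]$. Then $P+\tau H_1+(1-\tau)H_2$ satisfies both required bounds with $\delta/2$. It has the form $P+\sum c_i(\alpha)P_i$, with $c_i\in\mathcal A_a$ and $P_i\in\mathcal I$. Let $J$ bound the degrees of the $P_i$ in $y$. Write each $c_i$ as a polynomial plus $\alpha^J\hat c_i$ with $\hat c_i\in\mathcal A_a$, and replace $\hat c_i$ by a real polynomial close to it on $K_a$. The resulting change is arbitrarily small, both in norm and relative to $\operatorname{dist}$.
\end{proof}

\subsection{The main branch}

We first construct a smooth equation for $\Gamma$. Parametrize a slightly longer arc by $t=y_1$, as $\alpha=A(t)$ and $y_j=Y_j(t)$ for $j\ge2$. Extend these functions smoothly to $\RR$, in such a way that $|Y_j|<\varepsilon$, that $A<0$ to the left of the parameter interval of $\Gamma$, and that $A>1$ to its right.

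Near $\Q$, the function $A(y_1)-\alpha$ has the sign of $y_1$ when $|y_1|\ge\varepsilon$. Hence there is a smooth $\lambda(\alpha,y_1)>0$ with $|\lambda(A(y_1)-\alpha)-y_1|<3\varepsilon$. To obtain it, glue $y_1/(A(y_1)-\alpha)$ on $|y_1|>\varepsilon$ to a small constant on $|y_1|<2\varepsilon$. Let $\tau(\alpha)\in[0,1]$ be smooth, equal to $1$ for $\alpha\le a_1$ and to $0$ for $\alpha\ge\frac12(a_1+a_2)$. Set
\[
V=\tau\,(y-\eta(\alpha))+(1-\tau)\bigl(\lambda(A(y_1)-\alpha),\ y_2-Y_2(y_1),\ \dots,\ y_r-Y_r(y_1)\bigr).
\]
For $0\le\alpha<a_2$, both $y_1-\eta_1(\alpha)$ and $A(y_1)-\alpha$ vanish only at $y_1=\eta_1(\alpha)$, and both have positive derivative in $y_1$ there. Thus, for $0\le\alpha\le1$, the function $V_1(\alpha,y_1)$ vanishes exactly on the projection of $\Gamma$, with nonzero gradient. For $j\ge2$, the difference $V_j-y_j$ depends only on $(\alpha,y_1)$.

It follows that $V$ vanishes on $X_\RR$ near $\Gamma$, has rank $r$ along $\Gamma$, and has no other zeros in $\Q$. So $|V|\ge c_0\operatorname{dist}$ on $\Q$, for some $c_0>0$. Also $|V_j-y_j|<3\varepsilon$ for all $j$.

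Apply Lemma~\ref{lem:approx} to $P=y_j$ and $F=y_j-V_j$, for each $j$. We get a polynomial map $\Phi_1$ such that
\begin{equation}\label{phi1}
\norm{\Phi_1}<2\varepsilon,\qquad|\Phi_1|<4\varepsilon e\ \text{ on }\Q,\qquad\{(\alpha,y)\in\Q:y=\Phi_1\}=\Gamma .
\end{equation}
The last property holds because we can make the length of $y-\Phi_1-V$ at most $\frac{c_0}2\operatorname{dist}$ on $\Q$. The same estimate shows that, at each point of $\Gamma$, the kernel of the Jacobian of $y-\Phi_1$ is the tangent line to $X_\RR$. So this Jacobian has rank $r$.

We turn to the output map. By (a) and (d), there is $c>0$ such that $u>\mu_f(\alpha)+ce$ on $\D\cap\{\alpha\ge a\}$. Let $\delta$ be given by Theorem~\ref{thm:criterion} for $f$ and $c$. Glue the following maps with a smooth partition of unity near $\Q$:
\begin{itemize}
\item $f(\alpha)$, on $\{\alpha<a_2\}$;
\item $G_0$, near each point of $\Gamma$ with $\alpha\ge a_2$;
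\item a constant $u$ with $(\alpha_0,u)\in\D$, near each $(\alpha_0,y_0)\in\Q\setminus\Gamma$ with $\alpha_0\ge a_2$.
\end{itemize}
We take the neighborhoods of the last two kinds inside $\{\alpha>a_1\}$, and so small that the chosen map exceeds $\mu_f+ce$ on their intersection with $\Q$. Those of the last kind are taken disjoint from $X_\RR$. The glued map satisfies the hypotheses of Lemma~\ref{lem:approx} with $P=G_0$. Apply the lemma to the first $d-1$ entries, and choose the last entry so that the sum is $1$. This gives a polynomial map $G_1$ with $e^TG_1=1$ and
\begin{equation}\label{g1}
\norm{G_1-f}<\delta,\qquad G_1>\mu_f+ce\ \text{ on }\Q\cap\{\alpha\ge a\},\qquad G_1=G_0\ \text{ on }\Gamma .
\end{equation}

Corollary~\ref{cor:small} applies to the entries of $\Phi_1$, and Theorem~\ref{thm:criterion} applies to $G_1$. By Lemma~\ref{lem:compile}, the set $\gamma([0,1])$ is the diagram of a regular positive problem.

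\subsection{The remaining solutions}

To add $\D'$, let $\nu=(\alpha/a_1)^l$, with $l\ge2$ so large that $\norm{\nu y_3}<\frac14$ and $\nu>1/\varepsilon$ on $[a_2,1]$. Put
\[
Q=(1-\nu y_3)^2+\kappa_1\alpha^J\bigl(y_1^2+y_2^2+Q_0(\alpha,G_0(y),y''/\kappa)^2\bigr).
\]
Here $J$ exceeds the degree of the last bracket, and $\kappa_1>0$ is so small that $\norm{Q-1}<1$. Let $Z$ be the zero set of $Q$ in $\Q$. By our choice of coordinates, all $|y_i|<\varepsilon$ on $Z$, and $(\alpha,G_0)$ maps $Z$ onto $\D'$.

Choose $\kappa_2\in(0,1)$ with $\kappa_2Q\le1$ on $\Q$, and set
\[
S_j=\bigl(1-(1-\nu y_3)^2\bigr)(1-\kappa_2Q)^j,\qquad j\ge1 .
\]
On $\Q$ we have $S_j\le1$, with equality exactly on $Z$. On a fixed neighborhood of $Z$ we have $S_j\ge0$, and outside any neighborhood of $Z$ we have $S_j\to0$ uniformly. Moreover $\norm{S_j/\alpha}\to0$, since $\norm{1-\kappa_2Q}<1$ and $\alpha^2$ divides $\nu$. Define
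\[
\Phi=\Phi_1+S_j\,(y-\Phi_1),\qquad G=G_1+S_j\,(G_0-G_1).
\]
Since $y-\Phi=(1-S_j)(y-\Phi_1)$, the fixed points of $\Phi$ in $\Q$ form the set $\Gamma\cup Z$. On this set $G=G_0$.

As $j\to\infty$, we have $\Phi\to\Phi_1$ and $G\to G_1$ in norm, because $y$ and $G_0$ are affine. The convergence is also uniform outside any neighborhood of $Z$ in $\Q$. On a small neighborhood of $Z$, the maps $y$ and $G_0$ satisfy the pointwise inequalities in~\eqref{phi1} and~\eqref{g1}. So do $\Phi$ and $G$ there, by convexity. Hence, for large $j$, the maps $\Phi$ and $G$ satisfy all the inequalities in~\eqref{phi1} and~\eqref{g1}. By Corollary~\ref{cor:small}, Theorem~\ref{thm:criterion} and Lemma~\ref{lem:compile}, the set $\gamma([0,1])\cup\D'=\D$ is the diagram of a positive problem.

\subsection{Uniform teleportation}

Suppose that $Cv=f(0)$ is rational. Choose a rational $v'$ close to $v$ with $Cv'=Cv$, and set
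\[
S=I+(v'-v)e^T,\qquad R'=SR(S^{-1})^{\otimes m}.
\]
If $v'$ is close enough to $v$, then $(R',v')$ is a positive problem. The solutions of both problems have entries bounded below by a positive constant independent of $v'$. So, for $v'$ close to $v$, the map $x\mapsto Sx$ is a bijection between them. It preserves the diagram because $CS=C$.

Let $n'$ be a common denominator of $v'$, and split state $i$ into $n'v_i'$ copies in the same group. Let $T$ spread mass evenly among the copies, and let $T'$ sum over them. The problem $(TR'(T')^{\otimes m},Tv')$ is positive, has $Tv'=\frac1{n'}e$, and has the same diagram. Both operations preserve regularity: the first is a linear change of variables, and the second adds directions on which the Jacobian acts as $-I$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Nonnegative problems}\label{sec:closure}

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
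Clearly 2 implies 1.

To see that 1 implies 3, recall Browder's theorem~\cite{Bro}: for a continuous family, indexed by $[0,1]$, of self-maps of a compact convex subset of $\RR^n$, the set of fixed points has a connected component that projects onto $[0,1]$. With Lemma~\ref{lem:minimal}, it shows that every diagram satisfies 3. This condition passes to limits. Indeed, along a subsequence the compact connected subsets converge to a connected set, and each $p_k$ converges. The sums $\sum b_kp_k$ then converge uniformly, since $b_k\le N_k\rho^k$ on $[0,1]$.

Now assume 3. Replace finitely many $p_k$ by nearby positive stochastic vectors $p_k'$, and all the others by $p_k'=e/d$. We can do so with $\mu=\sum b_kp_k'$ uniformly as close as we wish to $\sum b_kp_k$. The polynomial
\[
f=e/d+\sum_kb_k\,(p_k'-e/d)
\]
has $\pi_k(f)=p_k'$, $\mu_f=\mu$ and $\theta_s(f)=e/d$. The simplex $\{u\in\Delta_1:u\ge\mu(\alpha)\}$ varies continuously with $\alpha$. Its barycenter is $f(\alpha)$, and it is a single point for $\alpha\le\frac1m$. Let $T(\alpha,u)$ be obtained by projecting $u$ onto this simplex, and then contracting slightly towards $f(\alpha)$. The map $T$ is continuous, and moves points near $\D$ by an arbitrarily small amount. Its values satisfy $u>\mu_f(\alpha)$ when $\alpha>\frac1m$.

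Take a polygonal path in $[0,1]\times\mathcal Z_1$, from $\alpha=0$ to $\alpha=1$, that stays close to the connected subset of $\D$, and apply $T$ to it. Choose $a$ slightly larger than $\frac1m$. Replace the part before the last visit to $\alpha=a$ by the graph of $f$ over $[0,a]$, followed by a segment in $\{\alpha=a\}$. This segment is short, because the simplex is small there. Prolong the path slightly beyond $\alpha=1$, keeping $u$ constant. We obtain a continuous path $(A(t),u(t))$, $0\le t\le1$, close to $\D$. We parametrize it so that it equals $(t,f(t))$ for $t\le a$. Then $A(t)\ge a$ for $t\ge a$, and $A(1)>1$.

Extend the path to $t\in K_a$ by the formula $(t,f(t))$. By Mergelyan's theorem, it is a uniform limit of real polynomial maps $(A_j,u_j)$ with $A_j(0)=0$ and $e^Tu_j=1$. Fix $a'\in(\frac1m,a)$. For large $j$, the map $A_j$ has a holomorphic inverse, close to the identity, on a fixed neighborhood of $\Lambda_{a'}$. There $f_j=u_j\circ A_j^{-1}$ converges to $f$.

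Let $\D_j$ be the image of $(A_j,u_j)$ up to the time $\inf\{t\ge0:A_j(t)>1\}$. For large $j$ it satisfies (a), (b) and (e). It satisfies (c) by the estimate for $\pi_k$ in Lemma~\ref{lem:bound}, whose proof uses only values near $\Lambda$. It satisfies (d) for $\alpha\le a'$, because $\theta_s(f_j)\to e/d$ uniformly for $s\le a'$. It satisfies (d) for $\alpha\ge a'$ by compactness.

Finally, add to $\D_j$ a fixed finite set that is sufficiently dense in $T(\D)\cap\{\alpha>\frac1m\}$. For large $j$, conditions (a)--(e) still hold, with a smaller constant in (b). By Theorem~\ref{thm:main}, the result is the diagram of a positive problem, and it is as close to $\D$ as we wish. Hence 3 implies 2.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For positive problems, the group scores near $\alpha=0$ determine an analytic path and a lower bound, and Theorem~\ref{thm:main} says exactly which paths can occur. Each of them is the diagram of a regular problem, so regularity puts no further restriction on the shape of the path. Beyond $\alpha=\frac1m$, any compact semialgebraic set strictly above the bound can be added to the diagram. In particular, the group scores seen along the path cannot, on their own, certify uniqueness at any $\alpha>\frac1m$.

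Two questions remain. Our construction gives no useful bound on the number of states, so it does not describe the diagrams of a given size $n$. For data with zero entries we have determined only the closure of the family of diagrams, and we do not have an exact description.

\begin{thebibliography}{99}
\bibitem{AB} D.~J. Aldous and A.~Bandyopadhyay. A survey of max-type recursive distributional equations. \emph{Ann. Appl. Probab.}, 15, 2005.
\bibitem{BD} C.~Banderier and M.~Drmota. Formulae and asymptotics for coefficients of algebraic functions. \emph{Combin. Probab. Comput.}, 24, 2015.
\bibitem{BF} L.~Benvenuti and L.~Farina. A tutorial on the positive realization problem. \emph{IEEE Trans. Automat. Control}, 49, 2004.
\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{Bro} F.~E. Browder. On continuity of fixed points under deformations of continuous mappings. \emph{Summa Brasil. Math.}, 4, 1960.
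\bibitem{BP} A.~Bucci and F.~Poloni. A continuation method for computing the multilinear Pagerank. arXiv:2102.12714, 2021.
\bibitem{BSS} S.~Burgdorf, C.~Scheiderer, and M.~Schweighofer. Pure states, nonnegative polynomials and sums of squares. \emph{Comment. Math. Helv.}, 87, 2012.
\bibitem{Datta} R.~S. Datta. Universality of Nash equilibria. \emph{Math. Oper. Res.}, 28, 2003.
\bibitem{FT} D.~Fasino and F.~Tudisco. Ergodicity coefficients for higher-order stochastic processes. arXiv:1907.04841, 2019.
\bibitem{GLY} D.~F. Gleich, L.-H. Lim, and Y.~Yu. Multilinear PageRank. \emph{SIAM J. Matrix Anal. Appl.}, 36, 2015.
\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem{JPS} T.~Johnson, M.~Podder, and F.~Skerman. Random tree recursions: which fixed points correspond to tangible sets of trees? arXiv:1808.03019, 2018.
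\bibitem{KLL} Y.-C. Kuo, W.-W. Lin, and C.-S. Liu. Continuation methods for computing Z-/H-eigenpairs of nonnegative tensors. arXiv:1702.05841, 2017.
\bibitem{Lor} G.~G. Lorentz. \emph{Bernstein Polynomials}. University of Toronto Press, 1953.
\bibitem{MeiP} B.~Meini and F.~Poloni. Perron-based algorithms for the multilinear Pagerank. arXiv:1704.08072, 2017.
\bibitem{MoP} E.~Mossel and Y.~Peres. New coins from old: computing with unknown bias. \emph{Combinatorica}, 25, 2005.
\bibitem{NP} M.~Najafi Kalyani and F.~Poloni. Accuracy and componentwise accuracy in multilinear PageRank. arXiv:2506.18356, 2025.
\bibitem{Roy} H.~L. Royden. Function theory on compact Riemann surfaces. \emph{J. Analyse Math.}, 18, 1967.
\bibitem{Rudin} W.~Rudin. \emph{Real and Complex Analysis}. McGraw-Hill, third edition, 1987.
\bibitem{Soi} M.~Soittola. Positive rational sequences. \emph{Theoret. Comput. Sci.}, 2, 1976.
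\bibitem{VV} G.~Vigeral and Y.~Viossat. Semi-algebraic sets and equilibria of binary games. \emph{Oper. Res. Lett.}, 44, 2016.
\end{thebibliography}

\end{document}
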